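# A Compensated Observer Learning Algorithm for Recurrent Neural Networks and Its Optimal $L_2$ Gain in Discrete Time

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A Recurrent Neural Network (RNN) that is trained online must estimate its weights and its state from the same noisy measurements. Each kind of error feeds the other, and the feedback loop can amplify both. A natural measure of robustness is the $L_2$ gain from measurement noise to prediction error. This paper asks how small the gain can be when the weights are unknown and the network need not be stable.

In [1], Wu, Yang and Song proposed the Robust Adaptive Gradient Descent (RAGD) algorithm for RNNs with delayed output feedback; see also [2]. Their Theorems 3–5 state that the weight error of each layer is nonincreasing. For a single output, they also state that a layerwise error lies in $L_2$ if the dead zone is never entered. The disturbance in that analysis contains the errors of the other layer and of the state. It must have a known bound, and the $L_2$ conclusion needs it to be square summable. The hidden layer is further assumed to lie in a local attractor basin. No gain from the external noise to the prediction error is obtained.

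Other works treat parts of the question. In [3] [4], Hassibi, Sayed and Kailath studied local and global $H^\infty$ optimal training of feedforward networks. In [5], Liu et al. obtained prediction rates without excitation, under martingale noise and a weak convexity condition. In [6], Doron-Arad, Mehalel and Mossel used metric entropy to bound the total loss of noise-free online regression. Banks of observers were used for nonlinear systems under an excitation condition in [7] [8]. Closest in aim are the works of Kjellqvist and Rantzer [9] [10], who constructed minimax estimators for finite sets of linear systems and bounded their performance. Their criterion concerns the error at a single instant and differs from ours. To our knowledge, the optimal gain for an unknown nonlinear recurrent network has not been determined.

We introduce the Compensated Observer Aggregation (COA) algorithm for the architecture of [1], with signals in a known bounded range. Let $\gamma^*(\theta)$ be the best gain of an observer that knows the weights $\theta$. We prove that the gain of the COA is exactly

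$$\max\{1,\gamma^*(\theta)\}\qquad\text{for all }\theta\text{ simultaneously.}$$

No algorithm with finite gain on the whole class does better at any $\theta$. The result covers multiple inputs and outputs. It needs no contraction, excitation, noise bound or good initialization, so chaotic networks are included. The additive constant is independent of the horizon, and the weights of both layers converge when the disturbances have finite energy. The price is computation, which is exponential in the number of weights. We make no claim about the RAGD update itself.

The main new step is to feed each observer a measurement corrected by its disagreement with the aggregate prediction. This makes the cost of aggregation observable. We control that cost by second-order exponential weights, an idea from [11] [12] [13]; related negative quadratic terms appear in [14] [15]. The use of covers at all scales follows [6] [16].

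Section 2 describes the model and the algorithm. Section 3 proves stability, weight convergence and optimality. Section 4 evaluates the gain in three cases, and Section 5 concludes.

## 2. COA learning algorithm

Consider an RNN with $l$ outputs, $m$ hidden neurons and $q$ feedback delays,

$$f_\theta(u,\xi)=V\Phi\left(W\begin{bmatrix}u\\ \xi\end{bmatrix}\right),\qquad \theta=(V,W)\in R^D, \tag{1}$$

where $\Phi:R^m\to R^m$ is locally Lipschitz. Inputs lie in a compact set $U$, and outputs lie in a compact convex set $Y\subset R^l$ of diameter $B>0$. The weights belong to a nonempty closed set $\Theta$, possibly unbounded, on which $f_\theta(U\times Y^q)\subset Y$. We write $|\cdot|$ for the Euclidean norm and $\|z\|_N^2=\sum_{k=1}^N|z(k)|^2$.

A *run* consists of an initial delay line $\xi(1)\in Y^q$, a reading $\tilde\xi(1)\in R^{lq}$ of it, and arbitrary sequences of inputs $u(k)\in U$, true outputs $y(k)\in Y$ and measurements $d(k)\in R^l$. The delay lines $\xi(k+1)$ and $\tilde\xi(k+1)$ are obtained by shifting in $y(k)$ and $d(k)$ respectively. The measurement noise and the modeling error are

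$$\varepsilon(k)=d(k)-y(k),\qquad w^\theta(k)=y(k)-f_\theta(u(k),\xi(k)). \tag{2}$$

The reading error $\nu(k)$ equals $\tilde\xi(k)-\xi(k)$ at the first step of a run and is zero afterwards.

Training data form a *stream*, which is one run or a concatenation of runs whose starts are announced. An *algorithm* is a deterministic rule that produces $\hat y(k)\in Y$ from the readings and inputs up to time $k$ and the measurements before time $k$. Restricting predictions to $Y$ loses nothing, since projection onto $Y$ cannot increase the error.

An *observer* is such a rule for a single run, and it may be designed with knowledge of $\theta$. A pair $(\gamma,\kappa)$ with $\gamma\ge0$, $\kappa\ge1$ is *admissible* for $\theta$ if the predictions $p$ of some observer satisfy

$$\|p-y\|_N^2\le\gamma^2\|\varepsilon\|_N^2+\kappa^2\left(\|w^\theta\|_N^2+\|\nu\|_N^2\right) \tag{3}$$

on every run and for every $N$. This is the usual $H^\infty$ prediction criterion. Let $\gamma^*(\theta)$ be the infimum of $\gamma$ over admissible pairs. It is finite by Section 4.1.

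The *gain of an algorithm at $\theta$* is the infimum of those $\gamma$ for which there are $\kappa\geq 1$ and $C$ such that

$$\|\hat y-y\|_N^2\le\gamma^2\|\varepsilon\|_N^2+\kappa^2\left(\|w^\theta\|_N^2+\|\nu\|_N^2\right)+C \tag{4}$$

on every stream and for every $N$.

Put $e(k)=d(k)-\hat y(k)$. The COA has five parts.

**(a) The observer bank.** A *profile* is a tuple $(\gamma,\kappa,b,M,J)$, where $\gamma>1$ and $\kappa\ge1$ are rational and $b,M,J$ are positive integers with $M\ge q$. Label the profiles by distinct integers $s\ge\max\{b,M,J\}$, and set

$$\Theta_s=\{\theta\in\Theta:\ |\theta|\le b,\ (\gamma,\kappa)\text{ is admissible for }\theta\}.$$

For $n\ge0$ let $\delta_n=2^{-n}$, and let $T_{s,n}$ be a maximal $\delta_n$-separated subset of $\Theta_s$. It covers $\Theta_s$ within distance $\delta_n$, and a volume comparison gives

$$|T_{s,n}|\le(3s2^n)^D. \tag{5}$$

For each of its points, fix an observer satisfying (3).

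A *unit* is a tuple $i=(s,n,\theta,\tau)$ with $\theta\in T_{s,n}$ and $\tau\in\{0,\dots,M-1\}$. Its level, amplitude and prior weight are

$$j=n-J,\qquad r_j=2^{-j},\qquad \pi_i=\frac{2^{-s-1}8^{-|j|}}{M|T_{s,n}|}. \tag{6}$$

The prior weights at level $j$ sum to at most $8^{-|j|}/2$. The unit is *active* at time $k$ if $k\ge2^{n+s}$.

**(b) The compensated measurements.** Unit $i$ begins a new *block* at the start of every run and at every $k\equiv\tau\pmod M$. At the first step $k_0$ of a block, it restarts its observer with the reading $\tilde\xi(k_0)$. Let $p_i(k)$ be the observer's prediction and put $g_i(k)=p_i(k)-\hat y(k)$. In place of $d(k)$, the observer receives

$$d_i(k)=d(k)+\gamma^{-2}g_i(k). \tag{7}$$

**(c) The scores.** Let $\Lambda_b\ge1$ be a Lipschitz constant of $\theta\mapsto f_\theta(u,\xi)$ on $|\theta|\le b$, valid throughout $U\times Y^q$. Define

$$c=1-\gamma^{-2},\qquad \mu=\Lambda_b\sqrt M,\qquad A=\frac{\gamma(1+\gamma+2\kappa)\mu}{\gamma-1},$$

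$$\psi_i(g)=\min\{c(|g|-2A\delta_n)_+,\ r_j\}\frac g{|g|},\qquad\psi_i(0)=0. \tag{8}$$

Set $h_i(k)=\psi_i(g_i(k))$ when $i$ is active, and $h_i(k)=0$ otherwise. The score of the unit is

$$S_i(k)=\sum_{t=1}^k\left(2h_i(t)^Te(t)-|h_i(t)|^2\right). \tag{9}$$

**(d) The output.** With $\lambda_j=1/(4r_j^2)$, define for units of level $j$

$$Z_j(k)=1+\sum_{i\text{ of level }j}\pi_i\left(\exp(\lambda_jS_i(k))-1\right),\qquad \omega_i(k)=\frac{\pi_i\exp(\lambda_jS_i(k-1))}{Z_j(k-1)}.$$

The prediction $\hat y(k)$ is the solution of least norm in $Y$ of

$$\sum_{i\text{ active}}\omega_i(k)\,\psi_i(p_i(k)-\hat y(k))=0. \tag{10}$$

A solution exists. Indeed, $\psi_i$ is the gradient of $g\mapsto\Psi_i(|g|)$ for a convex nondecreasing function $\Psi_i$. Projecting $z$ onto $Y$ does not increase the finite sum $\sum_i\omega_i(k)\Psi_i(|p_i(k)-z|)$. Its minimizers over $Y$ are therefore global minimizers, and they are exactly the solutions of (10) in $Y$.

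**(e) The weights.** Let $\hat\xi(k)$ be the delay line of the predictions $\hat y$, initialized in each run by projecting the reading onto $Y^q$. Put

$$F_k(\theta)=\sum_{t=1}^k|\hat y(t)-f_\theta(u(t),\hat\xi(t))|^2.$$

Every nonempty compact metric space is a continuous image of the Cantor set $K\subset[0,1]$ (the Alexandroff–Hausdorff theorem). For each positive integer $b$ such that $\{\theta\in\Theta:|\theta|\le b\}$ is nonempty, fix a continuous map $\chi_b$ of $K$ onto this set.

Let $(b(k),v(k))$ be the lexicographically least pair with $F_k(\chi_b(v))\le b$. Set $\hat\theta(k)=(\hat V(k),\hat W(k))=\chi_{b(k)}(v(k))$, and define the output bias $\beta(k)$ by

$$\hat y(k)=\hat V(k)\Phi(\hat W(k)\hat x(k))+\beta(k),\qquad \hat x(k)=\begin{bmatrix}u(k)\\ \hat\xi(k)\end{bmatrix}. \tag{11}$$

If the vector $\Phi$ never vanishes, as with logistic neurons or a constant neuron, the bias can be absorbed by adding $\beta\Phi^T/|\Phi|^2$ to $\hat V$. Then (11) has exactly the form of the network in [1].

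**Remark 1** *By (5), only $O(k^D)$ units are active at time $k$. A newly active unit needs only to replay its current block. The observers are treated as given subroutines, and part (e) is a global search that uses $u(k)$ but not $d(k)$. If observers are available only on a subset of each $\Theta_s$, the stability proof applies to those subsets. Section 4.1 gives explicit observers for all weights.*

## 3. Robust stability analysis

We first prove two lemmas on compensation and aggregation. We then analyze a single block and pass to the whole stream. Weight convergence and optimality follow.

### 3.1 Compensation and aggregation

The prediction errors involve the unknown output $y$. The correction (7) is chosen so that $y$ cancels when the algorithm is compared with an observer.

**Lemma 1** *Let $\gamma>1$ and $c=1-\gamma^{-2}$. For any $y,\hat y,p,d\in R^l$, put $g=p-\hat y$, $e=d-\hat y$ and $d'=d+\gamma^{-2}g$. Then*

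$$|\hat y-y|^2-\gamma^2|d-y|^2=|p-y|^2-\gamma^2|d'-y|^2+2g^Te-c|g|^2. \tag{12}$$

**Proof:** We have

$$|p-y|^2=|\hat y-y|^2+2g^T(\hat y-y)+|g|^2,$$

$$\gamma^2|d'-y|^2=\gamma^2|d-y|^2+2g^T(d-y)+\gamma^{-2}|g|^2.$$

Subtracting gives (12). ■

**Lemma 2** *Let $\mathcal I$ contain at most one unit of each level. Then, for every $N$,*

$$\sum_{i\in\mathcal I}S_i(N)\le8\|e\|_N^2+9+4\sum_{i\in\mathcal I}r_{j(i)}^2\log(1/\pi_i). \tag{13}$$

**Proof:** At each level, add a dummy unit with $h=0$ that carries the remaining prior mass. Then $Z_j=\sum_i\pi_i\exp(\lambda_jS_i)$, and the $\omega_i$ at each level sum to one. Consider

$$P(k)=\sum_{j\in\mathbb Z}\lambda_j^{-1}\log Z_j(k).$$

Only finitely many terms are nonzero, and $P(0)=0$. At time $k$, the term of level $j$ increases by

$$\Delta_j=\lambda_j^{-1}\log\sum_i\omega_i\exp\left(\lambda_j(2h_i^Te-|h_i|^2)\right).$$

Write $\bar h_j=\sum_i\omega_ih_i$, the sum being over that level.

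If $|e|\le r_j$, then $x=2\lambda_jh_i^Te$ satisfies $|x|\le1/2$ and $x^2\le\lambda_j|h_i|^2$. The inequality $\exp(x-x^2)\le1+x$ gives $\Delta_j\le2\bar h_j^Te$.

If $|e|>r_j$, then $\Delta_j\le2r_j|e|\le2\bar h_j^Te+4r_j|e|$.

By (10), $\sum_j\bar h_j=0$. The amplitudes below $|e|$ sum to at most $2|e|$. Hence $P(N)\le8\|e\|_N^2$.

At the level of a unit $i\in\mathcal I$, we have $\log Z_j\ge\lambda_jS_i+\log\pi_i$. At every other level,

$$\log Z_j\ge\log(1-8^{-|j|}/2)\ge-8^{-|j|}.$$

Since $4\sum_j4^{-j}8^{-|j|}<9$, (13) follows. ■

### 3.2 Analysis of one block

Fix a profile $s$, a point $\theta^*\in\Theta_s$ and a shift $\tau$. For every $n\ge0$, choose $\theta_n\in T_{s,n}$ with $|\theta_n-\theta^*|\le\delta_n$. The units $(s,n,\theta_n,\tau)$ have distinct levels and share the same blocks. We index them by $n$, and write $w=w^{\theta^*}$ and $h_n^\circ=\psi_n(g_n)$. Thus $h_n^\circ$ is defined whether or not the unit is active.

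Consider a block, or an initial part of one, starting at $k_0$. It has at most $M$ steps. In this subsection, norms and inner products of signals are taken over these steps. Put $a=|\tilde\xi(k_0)-\xi(k_0)|$ and

$$
\begin{aligned}
R^2&=\|\hat y-y\|^2+\|\varepsilon\|^2+\|w\|^2+a^2,\\
\ell&=\|\hat y-y\|^2-\gamma^2\|\varepsilon\|^2-\kappa^2(\|w\|^2+a^2),\\
\sigma_n&=2\langle h_n^\circ,e\rangle-\|h_n^\circ\|^2.
\end{aligned}
$$

The quantity $\ell$ is the excess over the desired bound. The next lemma shows that about $J$ levels register this excess, however small $R$ is.

**Lemma 3** *There is a constant $C_1$, depending only on $\gamma,\kappa,M,\Lambda_b$ and $B$, such that*

$$\sum_{n\ge0}\sigma_n\ge cJ\ell-C_1R^2. \tag{14}$$

*In particular, $C_1$ does not depend on $J$ or on the label $s$.*

**Proof:** The block, with the measurements (7), is a run. Also $\|w^{\theta_n}\|\le\|w\|+\mu\delta_n$. Therefore (3) gives

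$$\|p_n-y\|^2\le\gamma^2\|\varepsilon+\gamma^{-2}g_n\|^2+\kappa^2\left((\|w\|+\mu\delta_n)^2+a^2\right). \tag{15}$$

Taking square roots and using $\|g_n\|\le R+\|p_n-y\|$, we find

$$\|g_n\|\le(1+\gamma+2\kappa)R+\gamma^{-1}\|g_n\|+\kappa\mu\delta_n.$$

Since $\gamma>1$, this implies

$$\|g_n\|\le A(R+\delta_n). \tag{16}$$

We also have $\|e\|\le2R$, and the amplitude of unit $n$ is $2^J\delta_n$. Divide the indices into three groups.

i) Suppose $\delta_n\ge R$. Then (16) and (8) give $h_n^\circ=0$, so $\sigma_n=0$. This also settles the case $R=0$.

ii) Suppose $\delta_n<R$ and $2^J\delta_n<2AR$. The amplitudes in this group sum to at most $4AR$. Summing over the group,

$$\sum\|h_n^\circ\|\le4A\sqrt M R,\qquad \sum|\sigma_n|\le(16A\sqrt M+16A^2M)R^2.$$

iii) Suppose $2^{1-J}AR\le\delta_n<R$. Then $\|g_n\|\le2AR\le2^J\delta_n$, so the cap in (8) has no effect. Hence

$$\|h_n^\circ-cg_n\|\le2A\sqrt M\delta_n,\qquad\|h_n^\circ\|\le\|cg_n\|\le2AR.$$

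Lemma 1 and (15) give

$$\ell\le2\langle g_n,e\rangle-c\|g_n\|^2+3\kappa^2\mu^2R\delta_n.$$

Multiplying by $c$ and replacing $cg_n$ by $h_n^\circ$, we obtain

$$\sigma_n\ge c\ell-\left(3\kappa^2\mu^2+8A(1+A)\sqrt M\right)R\delta_n.$$

The $\delta_n$ in this group sum to at most $2R$.

Let $G$ be the number of indices in group iii). We have shown that

$$\sum_n\sigma_n\ge cG\ell-C'R^2,$$

where $C'$ depends only on $\gamma,\kappa,M,\Lambda_b$. Group iii) consists of the nonnegative integers satisfying

$$-\log_2R<n\le-\log_2R+J-\log_2(2A).$$

Thus $G\le J$, which proves (14) when $\ell\le0$.

If $\ell>0$, then $\gamma,\kappa\ge1$ imply $R^2\le2\|\hat y-y\|^2\le2MB^2$. Consequently

$$G\ge J-\log_2(2A)-1-\max\{0,\log_2(B\sqrt{2M})\}.$$

Together with $\ell\le R^2$, this proves (14). ■

### 3.3 $L_2$ stability of the training

Lemma 3 counts the excess $J$ times, whereas Lemma 2 charges $\|e\|_N^2$ with a coefficient independent of $J$. A large $J$ therefore makes the effect of learning on the gain arbitrarily small.

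**Theorem 1** *Let $(\gamma_0,\kappa_0)$ be admissible for $\theta^*\in\Theta$, and let $\eta>0$. There is a constant $C$ such that the COA satisfies*

$$\|\hat y-y\|_N^2\le\left(\max\{1,\gamma_0^2\}+\eta\right)\|\varepsilon\|_N^2+(\kappa_0^2+\eta)\left(\|w^{\theta^*}\|_N^2+\|\nu\|_N^2\right)+C \tag{17}$$

*on every stream and for every $N$. The algorithm does not depend on $\theta^*,\gamma_0,\kappa_0$ or $\eta$.*

**Proof:** Take a profile $s$ with $\gamma>\max\{1,\gamma_0\}$, $\kappa\ge\kappa_0$ and $b\ge|\theta^*|$. Then $\theta^*\in\Theta_s$. Fix a stream and $N$, and abbreviate

$$X=\|\hat y-y\|_N^2,\qquad E=\|\varepsilon\|_N^2,\qquad Q=\|w^{\theta^*}\|_N^2+\|\nu\|_N^2.$$

Each error stays in the delay line for at most $q$ steps, so $\|\tilde\xi-\xi\|_N^2\le q(E+Q)$. Choose a residue $\tau$ modulo $M$ that carries at most a fraction $1/M$ of this sum. This choice is made only in the analysis, since the bank contains every shift.

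For the blocks of this shift, cut off at $N$, we have

$$\sum a^2\le\|\nu\|_N^2+\frac qM(E+Q).$$

Since $M\ge q$, it follows that

$$\sum\ell\ge X-\gamma^2E-\kappa^2Q-\frac{\kappa^2q}M(E+Q),\qquad\sum R^2\le2(X+E+Q). \tag{18}$$

Apply Lemma 2 to the units of Section 3.2. By (5) and (6), their values of $\log(1/\pi_i)$ grow at most linearly in $n$. Their squared amplitudes are $4^{J-n}$. Thus the last sum in (13) is bounded independently of the stream, $N$ and $\tau$.

It remains to account for inactive units. Put $H=2^{J+s+1}$. If unit $n$ is inactive at time $k$, then $\delta_n<2^s/k$. The amplitudes of all such units sum to at most $H/k$. Replacing $h_n$ by $h_n^\circ$ therefore changes the total score at time $k$ by at most

$$\frac{2H|e(k)|}k+\frac{H^2}{k^2}\le|e(k)|^2+\frac{2H^2}{k^2}.$$

Hence there is a constant $C_2$, independent of the stream and $N$, such that

$$\sum_{\text{blocks}}\sum_n\sigma_n\le9\|e\|_N^2+C_2\le18(X+E)+C_2. \tag{19}$$

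Set $\zeta=(18+2C_1)/(cJ)$. Combining (14), (18) and (19) gives

$$(1-\zeta)X\le\left(\gamma^2+\frac{\kappa^2q}M+\zeta\right)E+\left(\kappa^2+\frac{\kappa^2q}M+\zeta\right)Q+\frac{C_2}{cJ}.$$

First choose $\gamma$ and $\kappa$ close to $\max\{1,\gamma_0\}$ and $\kappa_0$. Next choose $M$ large. Finally choose $J$ large, which makes $\zeta$ small because $C_1$ does not depend on $J$. None of these choices depends on the stream or on $N$. Dividing by $1-\zeta$ gives (17). ■

**Remark 2** *The disturbances in (17) contain no error of the learner, and they need not be square summable. For persistent noise or model mismatch, dividing by $N$ gives a mean square bound with the same coefficients.*

### 3.4 Weight convergence

**Theorem 2** *Suppose that $\varepsilon,\nu,w^{\theta^*}\in L_2$ on an infinite stream, for some $\theta^*\in\Theta$. Then the COA satisfies*

$$\hat y-y\in L_2,\qquad\hat\theta(k)\to\theta_\infty\in\Theta,\qquad\beta(k)\to0,\qquad w^{\theta_\infty}\in L_2.$$

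*If $\Phi$ never vanishes, the weights with the bias absorbed have the same limit.*

**Proof:** Every $\theta^*$ has an admissible pair by Section 4.1, so Theorem 1 gives $\hat y-y\in L_2$. Moreover,

$$\|\hat\xi-\xi\|_N^2\le q\left(\|\hat y-y\|_N^2+\|\nu\|_N^2\right).$$

Each $f_\theta$ is Lipschitz in $\xi$, so $\hat y-f_\theta(u,\hat\xi)$ differs from $w^\theta$ by an $L_2$ signal. Thus $F_\infty(\theta)=\lim_kF_k(\theta)$ is finite exactly when $w^\theta\in L_2$. In particular, $F_\infty(\theta^*)<\infty$.

The feasible sets in part (e) decrease with $k$. Hence $b(k)$ is nondecreasing and bounded, and eventually equals a constant $b$. From then on, $v(k)$ is nondecreasing and converges in $K$. By continuity of $\chi_b$, the weights converge to some $\theta_\infty\in\Theta$.

For fixed $t$ and all large $k$, we have $F_t(\hat\theta(k))\le b$. Letting $k\to\infty$ and then $t\to\infty$ gives $F_\infty(\theta_\infty)\le b$. Therefore $w^{\theta_\infty}\in L_2$, and

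$$|\beta(k)|\le|\hat y(k)-f_{\theta_\infty}(u(k),\hat\xi(k))|+\Lambda_b|\hat\theta(k)-\theta_\infty|\to0.$$

Finally, a nonvanishing $\Phi$ is bounded away from zero on compact sets. The correction $\beta\Phi^T/|\Phi|^2$ then tends to zero. ■

**Remark 3** *The monotonicity stated in [1] cannot hold globally for a useful learner. If $\Phi$ is odd, then $\theta^*$ and $-\theta^*$ generate the same data. If the distances to both were nonincreasing, the parallelogram law would make $|\hat\theta(k)|$ nonincreasing. A learner started at zero could never move.*

### 3.5 Optimality of the gain

We now show that both coefficients in (17) are optimal.

**Theorem 3** *Suppose that the maps $f_\theta$, $\theta\in\Theta$, do not all coincide on $U\times Y^q$. Let an algorithm have finite gain at every point of $\Theta$. If it satisfies (4) at $\theta$, then $(\gamma,\kappa)$ is admissible for $\theta$ and $\gamma\ge1$. Consequently, its gain at every $\theta$ is at least $\max\{1,\gamma^*(\theta)\}$, and the COA attains equality at every $\theta$.*

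**Proof:** *(i) Admissibility.* Define the excess of a finite stream as the left side of (4) minus the two disturbance terms. Its supremum $C_0$ over finite streams is finite. For $n\ge1$, choose a finite stream with excess at least $C_0-1/n$.

Define an observer by first giving the algorithm this fixed stream and then starting a new run. The excess is additive over time and never exceeds $C_0$. Hence this observer has excess at most $1/n$ on every finite run.

The set of all observers is a product of copies of $Y$, one for each finite data history. It is compact by Tychonoff's theorem. The excess on a given finite run is a continuous function of finitely many coordinates. Thus the observers with excess at most $1/n$ on all finite runs form nested, nonempty, closed sets. An observer in their intersection satisfies (3).

*(ii) The bound $\gamma\ge1$.* Choose $\theta'\in\Theta$ and $(u,\xi)$ such that $z'=f_{\theta'}(u,\xi)$ differs from $z=f_\theta(u,\xi)$. Repeat a run of length one with input $u$, exact reading $\xi$ and measurement $z'$.

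If $y=z'$, there is no disturbance relative to $\theta'$, so $\hat y(k)\to z'$. The algorithm sees the same data if $y=z$. In that case $w^\theta=0$, $\nu=0$ and $\varepsilon=z'-z$. Dividing (4) by $N$ and passing to the limit gives $|z'-z|^2\le\gamma^2|z'-z|^2$.

Theorem 1 supplies the matching upper bound. ■

### 3.6 Analysis of a single run

Theorem 1 holds in particular on a single run, but the proof of Theorem 3 uses several runs. On a single run, an observer might obtain a smaller gain by accepting a transient cost. Such observers can also be matched.

Call $(\gamma,\kappa)$ *weakly admissible* for $\theta$ if some observer satisfies (3) with $b\log(N+1)$ added to the right side, for some constant $b$.

**Theorem 4** *There is one algorithm with the following property. For every $\theta^*\in\Theta$, every pair $(\gamma_0,\kappa_0)$ weakly admissible for $\theta^*$ and every $\eta>0$, it satisfies (17) on all single runs, with $C\log(N+1)$ in place of $C$.*

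**Proof:** Project $d(k)$ onto $Y$. This does not increase $|\varepsilon(k)|$, and it ensures $|e(k)|\le B$.

Use profiles $(\gamma,\kappa,b)$ with distinct labels $s\ge b$. Let $\Theta_s$ consist of the weights of norm at most $b$ for which the pair is weakly admissible with constant $b$. Choose covers and observers as before. Give unit $i=(s,n,\theta)$ the prior weight $\pi_i=2^{-s-n-1}/|T_{s,n}|$.

All units are now active from the start, are never restarted, and receive (7). Put $h_i=c_ig_i$ in (9), where $c_i=1-\gamma^{-2}$ for the unit's profile. Let $\hat y(k)$ be the average of the $p_i(k)$ with weights proportional to

$$\pi_ic_i\exp\left(S_i(k-1)/(4B^2)\right).$$

These weights are summable because $S_i(k)\le kB^2$.

The first case in the proof of Lemma 2, with amplitude $B$, shows that $\sum_i\pi_i\exp(S_i(k)/(4B^2))$ is nonincreasing. Its initial value is at most one. Hence $S_i(N)\le4B^2\log(1/\pi_i)$.

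Choose a profile with $\theta^*\in\Theta_s$, $\gamma^2\le\max\{1,\gamma_0^2\}+\eta$ and $\kappa^2\le\kappa_0^2+\eta$. Take $n=\lceil\log_2N\rceil$ and a unit $i=(s,n,\theta_n)$ with $|\theta_n-\theta^*|\le\delta_n$. By Lemma 1,

$$\|\hat y-y\|_N^2\le\gamma^2\|\varepsilon\|_N^2+\kappa^2\left(\|w^{\theta_n}\|_N^2+\|\nu\|_N^2\right)+b\log(N+1)+\frac{S_i(N)}{c_i}.$$

Modeling errors have norm at most $B$, so

$$\|w^{\theta_n}\|_N^2\le\|w^{\theta^*}\|_N^2+2B\Lambda_bN\delta_n\le\|w^{\theta^*}\|_N^2+2B\Lambda_b.$$

By (5), $\log(1/\pi_i)=O(\log(N+1))$, which completes the proof. ■

**Remark 4** *Conversely, an algorithm with such a bound is itself an observer, so its pair of coefficients is weakly admissible. For $\gamma>1$, knowledge of the weights therefore does not improve the coefficients on a single run either.*

## 4. Case studies

### 4.1 Lipschitz networks

Every network (1) satisfies a bound

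$$|f_\theta(u,\xi)-f_\theta(u,\xi')|\le\sum_{j=1}^qL_j|\xi_j-\xi'_j|$$

on $U\times Y^q$, where $\xi_j$ is the entry with delay $j$. For tanh neurons one may take $L_j=\|V\|\|W_j\|$, where $W_j$ is the corresponding block of $W$ and $\|\cdot\|$ is the operator norm. Put $L=\sum_jL_j$.

The teacher-forced observer evaluates $f_\theta$ at $u(k)$ and the projection of $\tilde\xi(k)$ onto $Y^q$. Minkowski's inequality gives

$$\|p-y\|_N\le L\left(\|\varepsilon\|_N+\|\nu\|_N\right)+\|w^\theta\|_N.$$

Thus every $\gamma>L$ belongs to an admissible pair, and the gain of the COA is at most $\max\{1,L\}$.

The gain can be much smaller than $L$. Take $q=1$, $U=[-1,1]$, $Y=[-1,1]^2$ and

$$f_\theta(u,\xi)=\left(\tanh u,\ \tanh(L\xi^{(1)})\right),$$

where $\xi^{(1)}$ is the first coordinate. An observer that feeds back its own predictions has error at most $(1+L)\|w^\theta\|_N+L\|\nu\|_N$. Hence $\gamma^*(\theta)=0$, and the COA has gain at most one. In contrast, teacher forcing with the exact weights has gain $L$, as is seen by taking $u=0$, $y=0$ and $d=(t,0)$ with $t\to0$.

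### 4.2 Symmetric networks

Let $q=1$, let $\Phi$ act as tanh on each coordinate, and suppose that $0\in U$ and $0$ is interior to $Y$. Let $\rho$ be the spectral radius of $VW_1$. We claim that $\gamma^*(\theta)\ge\rho$ whenever $\rho>1$.

An observer satisfying (3) must predict zero while all its data are zero. Consider the run with reading zero, $u=0$, $w^\theta=0$ and $\xi(1)=tz$. Take $d(k)=0$ for $k<N$ and $d(N)=y(N)$. Then $y(k)=t(VW_1)^kz+o(t)$.

Divide (3) by $t^2$ and let $t\to0$. Apply the result to the real and imaginary parts of a unit eigenvector whose eigenvalue has modulus $\rho$. Adding the two inequalities gives

$$\sum_{k=1}^N\rho^{2k}\le\gamma^2\sum_{k=1}^{N-1}\rho^{2k}+\kappa^2.$$

Letting $N\to\infty$ yields $\gamma\ge\rho$.

For symmetric feedback $W_1=\alpha V^T$ with $\alpha>0$, this matches Section 4.1. Under the hypothesis of Theorem 3, the optimal training gain at such a network is exactly

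$$\max\{1,\alpha\|V\|^2\}.$$

### 4.3 One neuron without modeling error

A gain above one can be unavoidable even on a single run with $w^\theta=0$. Take $f_\theta(u,\xi)=\tanh(L\xi+u)$ with $L>1$, $Y=[-1,1]$ and $U=[-L,L]$. The COA has gain at most $L$. We show that for every $0\le\gamma<L$ and every algorithm, the excess $\|\hat y-y\|_N^2-\gamma^2\|\varepsilon\|_N^2$ is unbounded over such runs with reading zero.

Choose $\lambda$ with $\max\{1,\gamma\}<\lambda<L$. Choose $z_0\in(0,1)$ such that $\tanh(Lt)\ge\lambda t$ on $[0,z_0]$. Define $z_{i+1}>0$ by $\tanh(Lz_{i+1})=z_i$. Then $z_{i+1}\le z_i/\lambda$.

Suppose the data up to time $k$ are fixed and the excess is greater than $v$ for an open interval of initial states. This holds at $k=0$ with $v=-1$, where $y(0)=\xi(1)$. The state $y(k)$ is a continuous, strictly increasing function of the initial state. Its possible values therefore include $y^\circ\pm z_n$ for some $y^\circ\in Y$ and $n\ge1$.

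Apply the input $-Ly^\circ$ once and then the input zero for $n-1$ steps. Let the first $n-1$ of the new measurements be zero. The two possible output sequences are $\pm(z_{n-1},\dots,z_0)$, and the predictions are the same for both. For one sign, the squared error is at least $\sum_{i=0}^{n-1}z_i^2$. Select that sign and make the last measurement exact. The added noise energy is

$$\sum_{i=1}^{n-1}z_i^2\le\lambda^{-2}\sum_{i=0}^{n-1}z_i^2.$$

The excess is now greater than $v+(1-\gamma^2/\lambda^2)z_0^2$. By continuity, this holds on an open interval of initial states. Repeating the construction proves the claim.

## 5. Conclusion

For RNNs with delayed output feedback and bounded signals, the optimal $L_2$ gain of online training is $\max\{1,\gamma^*(\theta)\}$. One algorithm achieves it at all weights, with an additive constant independent of the horizon. Its weights converge under disturbances of finite energy. The analysis does not give small constants or an efficient implementation, and it leaves open when $\eta=0$ is possible in (17).
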